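# Optimal Private ERM without Sampling: A Short Proof for Pure and Gaussian Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Ma, Wang, Redberg and Bu (2024) showed that smooth, strongly convex empirical risk minimization can be solved at the optimal rate in nearly linear time under pure differential privacy (DP) and under Gaussian DP. Their argument combines posterior sampling, mixing times and optimal transport. We prove this result using only projected gradient descent, interrupted a logarithmic number of times by Laplace or Gaussian noise. The method is a full-batch form of the iterative localization of Feldman, Koren and Talwar (2020), and its analysis is one elementary lemma followed by two geometric series. It removes the logarithmic terms from the risk bounds and bounds the running time in the worst case.

## 1 Introduction

Pure DP tolerates no exceptional events, however unlikely. This makes it hard to obtain from approximate sampling, since a tiny error in total variation can destroy it. Lin et al. (2024) address the difficulty with Approximate Sample Perturbation (ASAP). Their end-to-end result (their Theorem 3) concerns $n$ losses in dimension $d$ that are $G$-Lipschitz, $\beta$-smooth and $\alpha$-strongly convex. With $\kappa=\beta/\alpha$, it provides a $3\varepsilon$-DP learner and a $\sqrt3\mu$-Gaussian DP learner with expected excess total risks

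$$
O\!\left(\frac{d^2G^2(\ln d+\ln\kappa)}{\alpha n\varepsilon^2}\right)
\qquad\text{and}\qquad
O\!\left(\frac{G^2(d+\ln\kappa)}{\alpha n\mu^2}\right),
\tag{1}
$$

in expected time $n\cdot\mathrm{poly}(d,\kappa,\ln n)$.

The proof needs the privacy and utility of Gibbs distributions and a mixing theorem for the Metropolis-adjusted Langevin algorithm. It also needs a density lower bound, a conversion from total variation to $W_\infty$ distance through Strassen's theorem, and a tail analysis of a localization step. Yet the guarantees concern only privacy, risk and time, so one may ask:

> *Do these guarantees already follow from gradient descent and the Laplace and Gaussian mechanisms?*

We show that they do.

### 1.1 Our Contributions

1. We prove the end-to-end guarantees, in a stronger form, for a simpler learner (Theorem 1). One argument covers both privacy notions. The whole proof is in Appendices A and B, and it imports only the textbook privacy facts of Section 2.2.
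2. We give a short proof of the privacy theorem for ASAP itself (Theorem 2), the other main result of Lin et al. (2024). Theorem 1 does not use it.

### 1.2 Related Work

The closest technique is the iterative localization of Feldman et al. (2020). We take from them the idea of alternating a stable optimizer with geometrically shrinking noise. We also take their telescoping analysis, which compares each phase with the previous phase's output before noise. Their phases use disjoint samples and control the population risk. Ours all use the whole dataset and share the privacy budget geometrically, and strong convexity lets the first phase run long at no extra privacy cost.

The remaining ingredients also have precedents. Asi et al. (2021) use localization with Laplace noise for the population risk. Ghazi et al. (2023) reuse the data across phases with an equal split of the budget. Lowy (2026) splits the budget geometrically in a recursive output perturbation that controls the distance to the minimizer under heavy tails. The stability of gradient methods is due to Hardt et al. (2016). Zhang et al. (2017) combine it with a single output perturbation (Chaudhuri et al., 2011), which loses a factor $\kappa$ in the risk.

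The optimal rates and their lower bounds go back to Bassily et al. (2014), whose pure DP algorithm relies on log-concave sampling. Lin et al. (2025) reach the pure DP rate up to logarithms by "purifying" noisy SGD. That route retains the $W_\infty$ conversion and uses $\widetilde O(n^2)$ gradients. Last-iterate analyses of noisy gradient descent give Rényi DP (Chourasia et al., 2021) and Gaussian DP (Bok et al., 2024), but not pure DP. We know of no earlier proof of the full end-to-end result that avoids sampling.

## 2 Problem Setup and Preliminaries

**Symbols and notations.** The norm $\|\cdot\|$ is Euclidean. The parameter space $\mathcal U\subseteq\mathbb R^d$ is closed and convex with nonempty interior. The projection onto it is $\Pi$, which is 1-Lipschitz. The numbers $n,G,\alpha,\beta$ are public, and we put $m=\alpha n$ and $M=\beta n=\kappa m$.

### 2.1 Private Empirical Risk Minimization

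A dataset $D=(x_1,\dots,x_n)$ has total loss $\mathcal L=\mathcal L_D=\sum_i\ell_{x_i}$, with minimizer $\theta^*$ over $\mathcal U$.

**Assumption 1 (Lipschitz losses).** Every $\ell_x$ is differentiable with $\|\nabla\ell_x\|\le G$ on $\mathcal U$.

**Assumption 2 (Smoothness and strong convexity).** Every $\mathcal L_D$ is $m$-strongly convex and has $M$-Lipschitz gradient on $\mathcal U$.

Assumption 2 holds in particular when each $\ell_x$ is $\alpha$-strongly convex and $\beta$-smooth. Two datasets are *neighbors* if they differ by replacing one record, so that $\|\nabla\mathcal L_D-\nabla\mathcal L_{D'}\|\le2G$. Remark 2 treats addition and removal of records, and the case $\mathcal U=\mathbb R^d$. Like Lin et al. (2024), we work with real arithmetic and measure time in evaluations of individual gradients.

### 2.2 Privacy Definitions and Basic Mechanisms

Suppose that a mechanism $\mathcal M$ satisfies

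$$
\mathbb P[\mathcal M(D)\in S]\le g\big(\mathbb P[\mathcal M(D')\in S]\big)
\tag{2}
$$

for all neighbors $D,D'$ and all measurable $S$. It is *$\varepsilon$-DP* if this holds with $g(p)=e^\varepsilon p$. It is *$\mu$-Gaussian DP* ($\mu$-GDP) if this holds with $g(p)=\Phi(\Phi^{-1}(p)+\mu)$, where $\Phi$ is the standard normal distribution function.

To treat both notions together, we define a noise vector $Z$ and a number $\sigma$ as follows.

| Target | Independent coordinates of $Z$ | $\sigma^2:=\mathbb E\lVert Z\rVert^2$ |
|---|---|---|
| $\varepsilon$-DP | $\mathrm{Lap}(\sqrt d/\varepsilon)$ | $2d^2/\varepsilon^2$ |
| $\mu$-GDP | $\mathcal N(0,1/\mu^2)$ | $d/\mu^2$ |

We use two standard facts (Dwork and Roth, 2014; Dong et al., 2022).

**Fact 1 (Laplace and Gaussian mechanisms).** Let $c,r>0$. If $\|f(D)-f(D')\|\le cr$ for all neighbors, then $f(D)+rZ$ is $c\varepsilon$-DP, respectively $c\mu$-GDP. In the Laplace case the weaker condition $\|f(D)-f(D')\|_1\le\sqrt d\,cr$ suffices.

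**Fact 2 (Composition and post-processing).** An adaptive composition of $\varepsilon_k$-DP mechanisms is $(\sum_k\varepsilon_k)$-DP. An adaptive composition of $\mu_k$-GDP mechanisms is $(\sum_k\mu_k^2)^{1/2}$-GDP, hence also $(\sum_k\mu_k)$-GDP. Post-processing preserves both notions.

## 3 Technical Tools

### 3.1 Overview: Why Add Noise More Than Once?

The minimizer has sensitivity of order $G/m$. Hiding it takes noise of size $G\sigma/m$, which can raise the loss by about $\kappa G^2\sigma^2/m$. This is $\kappa$ times the target.

A short run of gradient descent from the noisy point repairs the damage. This run reads the data again and needs its own noise, but a short run has small sensitivity. The noise needed is proportional to the duration divided by the budget. The loss left after a repair is at most proportional to the squared noise divided by the duration.

We therefore divide the duration by 8 and the budget by 2 in each phase. The noise then shrinks by a factor 4, and the added loss by a factor $4^2/8=2$. Both the budgets and the losses are summable.

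### 3.2 Stability and Progress of Gradient Descent

For $s>0$ and $\theta\in\mathcal U$, let $\mathrm{GD}^D_s(\theta)=w_t$, where

$$
w_0=\theta,\qquad w_j=\Pi\big(w_{j-1}-\eta\nabla\mathcal L_D(w_{j-1})\big),\qquad t=\lceil\kappa s\rceil,\qquad \eta=\frac{s}{mt}\le\frac1M .
$$

We call $s$ the *duration* of the run.

**Lemma 1.** For all $s>0$, all $\theta,u\in\mathcal U$ and all neighbors $D,D'$,

$$
\text{(a)}\quad \big\|\mathrm{GD}^D_s(\theta)-\mathrm{GD}^{D'}_s(\theta)\big\|\le\frac{2G}{m}\min\{s,1\},
$$

$$
\text{(b)}\quad \mathcal L_D\big(\mathrm{GD}^D_s(\theta)\big)-\mathcal L_D(u)\le\frac{m\|\theta-u\|^2}{2(e^s-1)} .
$$

Both estimates are of a standard kind; see Hardt et al. (2016) for (a) and Beck and Teboulle (2009) for the argument behind (b). Appendix A proves them in full. The comparison point $u$ in (b) need not be the minimizer.

## 4 Main Results

### 4.1 Phased Gradient Descent and Its End-to-End Guarantees

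> **Algorithm 1: Phased gradient descent**
>
> **Input:** a dataset $D$ and any public point $\theta_0\in\mathcal U$.
>
> **Parameters:** $K=\lceil\ln(1+n^2/\sigma^2)\rceil$; durations $s_0=K$ and $s_k=8^{-k}$ for $k\ge1$; noise scales $r_k=4^{1-k}G/m$.
>
> **For** $k=0,\dots,K$, draw a fresh copy $Z_k$ of $Z$ and set
> $$u_k=\mathrm{GD}^D_{s_k}(\theta_k),\qquad \theta_{k+1}=\Pi(u_k+r_kZ_k).$$
>
> **Return** $\hat\theta=\theta_{K+1}$.

**Theorem 1 (End-to-end guarantees).** Under Assumptions 1 and 2, for every $\varepsilon>0$ (respectively $\mu>0$), Algorithm 1 has the following properties.

1. It is $\varepsilon$-DP (respectively $\mu$-GDP).
2. Its expected excess risk $\mathbb E[\mathcal L(\hat\theta)]-\mathcal L(\theta^*)$ is at most
$$
\frac{264\,d^2G^2}{\alpha n\varepsilon^2}\qquad\left(\text{respectively }\ \frac{132\,dG^2}{\alpha n\mu^2}\right).
$$
3. It always takes at most $4\kappa K$ projected gradient steps. The number of individual gradient evaluations is therefore
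$$
O\big(n\kappa\ln(2+n\varepsilon/d)\big)\qquad\Big(\text{respectively }\ O\big(n\kappa\ln(2+n\mu/\sqrt d)\big)\Big).
$$

Appendix B contains the proof.

**Remark 1 (Comparison with Theorem 3 of Lin et al.).** The privacy parameters improve from $3\varepsilon$ and $\sqrt3\mu$ to $\varepsilon$ and $\mu$, and the logarithmic terms in (1) disappear.

Reading logarithmic factors as at least 1, both of their expected running times are $\Omega(nd^2\kappa(\kappa+\ln n))$. Our worst-case bound is of at most this order unless $\varepsilon$ or $\mu$ is exponentially large in $d^2(\kappa+\ln n)$. Such values lie outside the scope of their analysis. It absorbs a term $nG\Delta$ into the risk, and with their $W_\infty$ tolerance $\Delta$ this requires $\varepsilon=O(d)$, respectively $\mu=O(d+\ln\kappa)$.

**Remark 2 (Other conventions).** *Adding or removing a record.* Pad the input with copies of a fixed record and keep its first $n$ entries. This leaves datasets of size $n$ unchanged. Up to order, it turns an addition or removal into at most one replacement, so the privacy guarantee carries over.

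*Unconstrained problems.* No strongly convex function is Lipschitz on all of $\mathbb R^d$. For $\mathcal U=\mathbb R^d$, replace Assumption 1 by $\|\nabla\ell_x-\nabla\ell_{x'}\|\le2G$, which allows Lipschitz losses with a common regularizer. Let $R>0$ be a public bound on $\|\theta_0-\theta^*\|$, and take $K=\lceil\ln(\kappa+(mR/(G\sigma))^2)\rceil$. Then parts 1 and 2 and the step count $4\kappa K$ remain valid, as verified at the end of Appendix B.

### 4.2 Privacy of Approximate Sample Perturbation

Recall that $W_\infty(P,Q)$ is the infimum of those $c$ for which $P$ and $Q$ can be coupled at distance at most $c$ almost surely. We use the $\ell_1$ norm for pure DP and the $\ell_2$ norm for GDP.

**Theorem 2 (Lin et al., 2024, Theorem 2).** Let $\mathcal M,\widetilde{\mathcal M}$ be mechanisms with values in $\mathbb R^d$ such that $W_\infty(\mathcal M(D),\widetilde{\mathcal M}(D))\le\Delta$ for all $D$. Let $N$ be an independent noise vector.

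1. If $\mathcal M$ is $\varepsilon$-DP and $N$ has i.i.d. $\mathrm{Lap}(2\Delta/\varepsilon')$ coordinates, then $\widetilde{\mathcal M}+N$ is $(\varepsilon+\varepsilon')$-DP.
2. If $\mathcal M$ is $\mu$-GDP and $N\sim\mathcal N(0,(2\Delta/\mu')^2I_d)$, then $\widetilde{\mathcal M}+N$ is $\sqrt{\mu^2+\mu'^2}$-GDP.

The proof in Appendix C keeps their idea of reducing to composition. It needs no optimal coupling, conditional distributions or composition rule allowing null sets. For part 1, another short argument follows from Lemmas 12 and 13 of Lin et al. (2025).

## 5 Conclusion

Optimal rates in nearly linear time, under pure and Gaussian DP, follow from the stability and progress of gradient descent together with basic composition. The sensitivity bound holds from every starting point, so the proof has no failure event to analyze.

**Limitations.** Theorem 1 obtains the guarantees of Lin et al. (2024) with a different algorithm. Its output is not a posterior sample, and we make no claim about their localized sampler. Their $W_\infty$ estimate is derived on the event that localization succeeds, whereas their composition lemma needs it almost surely. Our argument bypasses this issue and does not resolve it for their algorithm. We have not optimized the constants.

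# Appendix

## A Proof of Lemma 1

**(a)** The map $w\mapsto w-\eta\nabla\mathcal L(w)$ is $(1-\eta m)$-Lipschitz on $\mathcal U$. Indeed, if $\mathcal L$ is $C^2$, the Jacobian $I-\eta\nabla^2\mathcal L$ is symmetric with eigenvalues in $[0,1-\eta m]$. The general case follows by mollifying $\mathcal L$ in the interior of $\mathcal U$ and extending to the boundary by continuity.

Let $w_j,w_j'$ be the iterates on $D,D'$. Since $\Pi$ is 1-Lipschitz and the gradients differ by at most $2G$,

$$
\|w_j-w_j'\|\le(1-\eta m)\|w_{j-1}-w_{j-1}'\|+2\eta G .
$$

As $w_0=w_0'$ and $\eta t=s/m$, we get

$$
\|w_t-w_t'\|\le2\eta G\sum_{j=0}^{t-1}(1-\eta m)^j\le\frac{2G}{m}\min\{s,1\}.
$$

**(b)** The point $w_j$ minimizes over $\mathcal U$ the $(1/\eta)$-strongly convex function

$$
Q(v)=\mathcal L(w_{j-1})+\langle\nabla\mathcal L(w_{j-1}),v-w_{j-1}\rangle+\frac{\|v-w_{j-1}\|^2}{2\eta}.
$$

Smoothness and $\eta\le1/M$ give $\mathcal L(w_j)\le Q(w_j)$. Using the strong convexity of $Q$ and then that of $\mathcal L$, we obtain

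$$
\mathcal L(w_j)+\frac{\|w_j-u\|^2}{2\eta}\le Q(u)\le\mathcal L(u)+\frac{(1-\eta m)\|w_{j-1}-u\|^2}{2\eta}.
$$

The choice $u=w_{j-1}$ shows that $\mathcal L(w_j)$ is nonincreasing in $j$. Hence, for every $u\in\mathcal U$ and $1\le j\le t$,

$$
2\eta\big(\mathcal L(w_t)-\mathcal L(u)\big)\le e^{-\eta m}\|w_{j-1}-u\|^2-\|w_j-u\|^2 .
$$

Multiply by $e^{j\eta m}$ and sum over $j$. The right side telescopes to at most $\|\theta-u\|^2$. The claim follows because

$$
\sum_{j=1}^t\eta e^{j\eta m}\ge\int_0^{\eta t}e^{m\tau}\,d\tau=\frac{e^s-1}{m}.\qquad\blacksquare
$$

## B Proof of Theorem 1

**Privacy.** Since $K\ge1$, we have $\min\{s_k,1\}=8^{-k}$ for all $k\ge0$. For any fixed value of $\theta_k\in\mathcal U$, Lemma 1(a) bounds the sensitivity of $u_k$ by

$$
\frac{2G}{m}\,8^{-k}=2^{-k-1}r_k .
$$

By Fact 1 and post-processing, the release of $\theta_{k+1}$ is $2^{-k-1}\varepsilon$-DP, respectively $2^{-k-1}\mu$-GDP. Since $\sum_k2^{-k-1}\le1$, Fact 2 gives part 1.

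**Accuracy.** Put $V=G^2\sigma^2/m$. Strong convexity gives $m\|\theta_0-\theta^*\|\le\|\nabla\mathcal L(\theta_0)-\nabla\mathcal L(\theta^*)\|\le2nG$. Since $e^K-1\ge n^2/\sigma^2$, Lemma 1(b) with $u=\theta^*$ yields

$$
\mathcal L(u_0)-\mathcal L(\theta^*)\le\frac{m\,(2nG/m)^2}{2n^2/\sigma^2}=2V.
\tag{3}
$$

Because $u_k\in\mathcal U$, we have $\|\theta_{k+1}-u_k\|\le r_k\|Z_k\|$. For $0\le k<K$, apply Lemma 1(b) to the run starting at $\theta_{k+1}$, with $u=u_k$. Using $e^s-1\ge s$ and taking expectations,

$$
\mathbb E\big[\mathcal L(u_{k+1})-\mathcal L(u_k)\big]\le\frac{m\,r_k^2\sigma^2}{2s_{k+1}}=64\cdot2^{-k}\,V.
\tag{4}
$$

Finally, $\mathcal L$ is $nG$-Lipschitz, $\mathbb E\|Z_K\|\le\sigma$, and $4^K\ge1+n^2/\sigma^2\ge2n/\sigma$. Therefore

$$
\mathbb E\big[\mathcal L(\hat\theta)-\mathcal L(u_K)\big]\le nG\,r_K\sigma=4^{1-K}\frac n\sigma\,V\le2V.
\tag{5}
$$

Adding (3), all instances of (4), and (5) gives

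$$
\mathbb E[\mathcal L(\hat\theta)]-\mathcal L(\theta^*)\le(2+128+2)V=132\,V .
$$

Substituting $\sigma^2=2d^2/\varepsilon^2$ or $\sigma^2=d/\mu^2$ gives part 2.

**Computation.** The number of gradient steps is

$$
\sum_{k=0}^K\lceil\kappa s_k\rceil\le\kappa\Big(K+\frac17\Big)+K+1\le4\kappa K,
$$

and each evaluates $n$ individual gradients. This gives part 3. $\blacksquare$

**The unconstrained variant in Remark 2.** Lemma 1, the privacy argument, (4) and the step count are unchanged. The bound in (3) becomes $mR^2/(2(e^K-1))\le V/2$. For (5), note that $\hat\theta=u_K+r_KZ_K$, where $Z_K$ is centered and independent of $u_K$. Smoothness bounds the expected increase by $Mr_K^2\sigma^2/2=8\kappa\,16^{-K}V$. This is at most $2V$, since $16^K\ge4e^K\ge4\kappa$.

## C Proof of Theorem 2

We may assume $\Delta>0$. Fix neighbors $D,D'$ and a measurable set $S$. The function $h(y)=\mathbb P[y+N\in S]$ is uniformly continuous, because $N$ has a density. Let $h^+(y)$ and $h^-(y)$ be its maximum and minimum on the closed ball of radius $\Delta$ about $y$, in the norm defining $W_\infty$. Both are continuous. Coupling $\mathcal M$ and $\widetilde{\mathcal M}$ within distance $\Delta+\delta$ and letting $\delta\downarrow0$ gives

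$$
\mathbb P[\widetilde{\mathcal M}(D)+N\in S]\le\mathbb E\,h^+(\mathcal M(D)),\qquad
\mathbb E\,h^-(\mathcal M(D'))\le\mathbb P[\widetilde{\mathcal M}(D')+N\in S].
\tag{6}
$$

Define an auxiliary mechanism on the two inputs $D,D'$. It draws $y$ from $\mathcal M$ and then tosses a coin, with heads probability $h^+(y)$ on input $D$ and $h^-(y)$ on input $D'$.

For each fixed $y$, the coin has the law of $\mathbf 1\{a+N\in S\}$, where $a$ is a maximizer or a minimizer of $h$ on the ball, according to the input. These two points are within distance $2\Delta$. By Fact 1 and post-processing, the coin is $\varepsilon'$-DP, respectively $\mu'$-GDP.

Let $g$ be the function in (2) for the parameter $\varepsilon+\varepsilon'$, respectively $\sqrt{\mu^2+\mu'^2}$. Fact 2, applied to the event "heads", gives

$$
\mathbb E\,h^+(\mathcal M(D))\le g\big(\mathbb E\,h^-(\mathcal M(D'))\big).
$$

Since $g$ is increasing, this and (6) prove (2) for $\widetilde{\mathcal M}+N$. $\blacksquare$
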